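\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\supp}{supp}

\allowdisplaybreaks

\begin{document}
\title{Sharp limits to the anisotropy of realisable moment closures \\ for traffic models with driver-assist vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second order traffic model of Tosin and Zanella has no wave faster than the mean flow, but it discards the speed variance which their driver-assist controls are meant to reduce. We show that no realisable moment closure avoids this loss. We consider all $C^1$ realisable closures of the first $N\geq 2$ speed moments, defined on all interior states, for local interactions or with a first order follow-the-leader Enskog correction. Among them, only the monokinetic closure has no characteristic speed above the mean speed. If waves are merely required not to outrun the fastest vehicle of any distribution with the given moments, exactly one closure survives at each even order, namely Gauss quadrature. At odd orders one survives for local interactions and none otherwise. For $N=2$ and a non-decreasing Enskog coefficient, we find the sharp bound on the variance in terms of the excess of the wave speed over the mean speed. No entropy or symmetry of the closure is assumed. An example shows that the obstruction cannot be detected near the equilibria alone.

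\medskip

\noindent{\bf Keywords:} Kinetic traffic models, moment closures, Aw-Rascle condition, Gauss quadrature, driver-assist control \\

\noindent{\bf Mathematics Subject Classification:} 35L60, 35Q20, 35Q84, 44A60, 90B20
\end{abstract}

\section{Introduction}
A kinetic description of traffic records how the speeds of the vehicles are spread around their mean. This makes it a natural setting for questions of road safety. In~\cite{TZ}, Tosin and Zanella design driver-assist controls at the level of binary interactions and compute how much they reduce the speed variance. They then derive a first and a second order hydrodynamic model. However, their binary variance control disappears from both: the first model retains only the equilibrium mean speed, while the second rests on the \textit{monokinetic} closure, which sets the variance to zero. They also examine the obvious remedy, which is to insert the equilibrium variance in the momentum flux as a function of the density. They reject it because it creates a characteristic speed larger than the mean speed, against the anisotropy requirement of Daganzo, Aw, Rascle and Zhang~\cite{AR,Da,Zh}. It is then natural to ask whether a better closure, a larger number of moments or non-local interactions could yield a model which is anisotropic and still sees the variance.

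The negative results known to us concern models with two equations. Following the Enskog-type approach of Klar and Wegener~\cite{KW}, Dimarco and Tosin~\cite{DT} recover the Aw-Rascle-Zhang (ARZ) model from monokinetic equilibria and show that beta-shaped equilibria violate the requirement in part of the state space. Dimarco, Tosin and Zanella~\cite{DTZ} give sufficient conditions for such a violation with more general equilibria, and consequently study driver-assist controls with the noise switched off. Helbing and Johansson~\cite{HJ} show that, with two equations, anisotropy forces the traffic pressure to be non-increasing in the density. They also argue that a wave faster than the mean is unsurprising in kinetic-based models, where it is expected to lie within the range of the individual speeds; see~\cite{Zh2} for a reply. Anisotropy of multi-class models is studied in~\cite{WK}. Second order closures with bounded wave speeds have been obtained from a different non-local kinetic equation in~\cite{BK}.

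Closures of arbitrary order have been studied mainly in gas dynamics, one family at a time. For entropy-based closures, Boillat and Ruggeri~\cite{BR} bound the largest characteristic speed from below by means of the symmetric form of the system. For the quadrature method of moments~\cite{McG}, the characteristic speeds are the Gauss nodes, each counted twice~\cite{CKM,HLY}. Those of the hyperbolic variant by Fox and Laurent~\cite{FL} lie on both sides of the Gauss nodes.

In this paper we treat all closures of the power moments at once. We only assume that the closing moment is a $C^1$ function on the whole interior state space and that it is \textit{realisable}, i.e. that it is the moment of some speed distribution. Our main tool is an exact identity. Along an explicit curve of states, on which the fastest class of vehicles is gradually removed, the integral of the characteristic polynomial equals the gap between the least realisable value of the closing moment and the value chosen by the closure. This gap has a sign, so a fast wave must exist somewhere on the curve. As a result, we obtain a sharp lower bound on the wave speeds and a complete list of the anisotropic realisable closures, both in the sense of Aw and Rascle and in a weaker sense motivated by~\cite{HJ}. These results hold for local interactions and for a first order follow-the-leader Enskog correction of any strength. They concern the characteristic speeds, and say nothing on how quickly the source terms damp the corresponding waves.

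Section~\ref{sect:closures} sets up the moment systems and computes their characteristic polynomial. Section~\ref{sect:aniso} contains the lower bound, the classification and, from order three on, an extension of the obstruction to arbitrary continuous corrections which vanish at vacuum. In Section~\ref{sect:second} we find the exact trade-off between variance and anisotropy at second order. In Section~\ref{sect:beta} we apply these results to the controlled equilibria of~\cite{TZ} and construct closures which are anisotropic near them. Section~\ref{sect:conclusions} concludes.

\section{Moment closures of the controlled kinetic model}
\label{sect:closures}
In this section we specify the hydrodynamic models under consideration and collect some algebraic facts about them.

\subsection{Kinetic equation and moment hierarchy}
Let $f=f(t,\,x,\,v)$ be the distribution of the vehicles with position $x\in\R$ and speed $v\in [0,\,1]$. We write $M_k=M_k(f):=\int_0^1v^kf\,dv$, so that $\rho:=M_0$ is the density and $u:=M_1/M_0$ is the mean speed. We consider the equation
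\begin{equation}
	\partial_t\int_0^1\varphi f\,dv+\partial_x\int_0^1v\varphi f\,dv=(Q(f),\,\varphi)
		+h(\rho)\int_0^1\int_0^1\varphi'(v)(w-v)f(v)\,\partial_xf(w)\,dv\,dw
	\label{eq:kinetic}
\end{equation}
for test functions $\varphi=\varphi(v)$. Here $Q$ is local in space and $h:[0,\,1]\to [0,\,+\infty)$ is continuous.

The form of $Q$ matters only in Section~\ref{sect:beta}, where we take the quasi-invariant limit of the controlled interactions of~\cite{TZ}:
\begin{equation}
	(Q(f),\,\varphi)=\rho\int_0^1\left[\Bigl(P+P(1-P)u-v+p^\ast(V_d-v)\Bigr)\varphi'
		+\frac{\lambda a^2}{2}v(1-v)\varphi''\right]f\,dv.
	\label{eq:Q}
\end{equation}
In this formula $P=(1-\rho)^\mu$, with $\mu>0$, is the probability of accelerating, while $\lambda>0$ and the continuous function $a=a(\rho)$ measure the noise. The effective penetration rate $p^\ast=p/\kappa$ is the ratio of the fraction $p$ of equipped vehicles to the cost $\kappa$ of the control. The target speed is $V_d=u$ for the binary variance control and a continuous function $V_d=v_d(\rho)$ for the desired speed control.

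The choice $h\equiv 0$ gives the local interactions of~\cite{TZ}. The last term in~\eqref{eq:kinetic} is the first order correction which appears when vehicles align their speed to that of a leader placed some distance ahead. For instance, if the binary variance control looks ahead by $H>0$, expanding $f(t,\,x+H,\,w)$ to first order gives $h=Hp^\ast$. For $\varphi(v)=v$ the correction is $h(\rho)\rho^2\partial_xu$, which is the Enskog term of~\cite{DT,DTZ}.

Fix an integer $N\geq 2$, the \textit{order} of the model. With $\varphi(v)=v^k$ we obtain
\begin{equation}
	\partial_tM_k+\partial_xM_{k+1}-kh(\rho)\left(M_{k-1}\partial_xM_1-M_k\partial_xM_0\right)=S_k,
		\qquad k=0,\,\dots,\,N-1,
	\label{eq:moments}
\end{equation}
where the term containing $h$ is absent for $k=0$. For the operator~\eqref{eq:Q}, the sources $S_k=(Q(f),\,v^k)$ are functions of the state $U:=(M_0,\,\dots,\,M_{N-1})$. Hence only $M_N$ remains to be expressed in terms of $U$.

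\subsection{Realisable closures}
By a \textit{distribution} we mean a finite non-negative measure on $[0,\,1]$. It \textit{represents} $U$ if $U$ is the vector of its first $N$ moments. The vectors which can be represented form a closed convex cone $\cC_N\subset\R^N$. The state space is
$$ \cK:=\{U\in\operatorname{int}\cC_N\,:\,\rho<1\}. $$
A \textit{realisable closure} of order $N$, or briefly a \textit{closure}, is a function $\Phi\in C^1(\cK)$ such that $(U,\,\Phi(U))\in\cC_{N+1}$ for all $U\in\cK$. The associated hydrodynamic model is~\eqref{eq:moments} with $M_N=\Phi(U)$. Every non-negative ansatz for $f$ which matches the moments $U$ gives a closure in this sense, provided its $N$th moment is of class $C^1$ on $\cK$.

We use two classical facts, see~\cite[Chapter~II]{KS}. The \textit{index} of a distribution is the number of points in its support, with $v=0$ and $v=1$ counted as one half each.
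\begin{enumerate}[label=(M\arabic*)]
\item \label{M1} A vector of $\cC_N$ lies on $\partial\cC_N$ if and only if it is represented by a distribution of index less than $N/2$. It then has no other representation.
\item \label{M2} Every $U\in\operatorname{int}\cC_N$ is represented by exactly one distribution $f_U$ of index $N/2$ with no atom at $v=1$.
\end{enumerate}
By~\ref{M1}, the moments of a distribution of index at least $N/2$ lie in $\operatorname{int}\cC_N$. Moreover, if $U_j\to U\in\partial\cC_N$ then, by compactness and uniqueness, any distributions representing $U_j$ converge weakly to the distribution $f$ representing $U$. Thus every closure satisfies
\begin{equation}
	\Phi(U_j)\to M_N(f) \qquad \text{whenever } \cK\ni U_j\to U\in\partial\cC_N.
	\label{eq:boundary}
\end{equation}

Setting $m:=\lceil N/2\rceil$, the distribution in~\ref{M2} has the form
\begin{equation}
	f_U=\sum_{i=1}^m\rho_i\delta_{v_i}, \qquad \rho_i>0, \qquad 0\leq v_1<\dots<v_m<1,
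	\label{eq:fU}
\end{equation}
with $v_1>0$ for even $N$ (Gauss quadrature) and $v_1=0$ for odd $N$ (Gauss-Radau quadrature). We write $v_m(U)$, $\rho_m(U)$ when the state needs to be stressed, and we define
$$ \Phi_-(U):=M_N(f_U), \qquad
	\pi_U(v):=
	\begin{cases}
		\prod_{i=1}^m(v-v_i)^2 & \text{for even } N \\[1mm]
		v\prod_{i=2}^m(v-v_i)^2 & \text{for odd } N.
	\end{cases} $$
For $N=2$ we have $f_U=\rho\delta_u$, so that $\Phi_-=\rho u^2$ is the monokinetic closure. The next facts are standard, and we include their short proof.

\begin{proposition} \label{prop:gauss}
If $f$ represents $U\in\operatorname{int}\cC_N$ then $M_N(f)\geq\Phi_-(U)$ and $\max\supp f\geq v_m(U)$. Moreover, $\Phi_-$ is a closure and
\begin{equation}
	v^N-\sum_{k=0}^{N-1}\frac{\partial\Phi_-}{\partial M_k}(U)\,v^k=\pi_U(v).
	\label{eq:grad}
\end{equation}
\end{proposition}
\begin{proof}
The polynomial $\pi_U$ is monic of degree $N$, non-negative on $[0,\,1]$ and zero on $\supp f_U$. Therefore $M_N(f)-\Phi_-(U)=\int\pi_U\,df\geq 0$.

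The polynomial $\pi_U(v)/(v-v_m)$ has degree $N-1$ and vanishes exactly at the $v_i$'s, so its integral against $f$ is zero. It is non-positive on $[0,\,v_m]$. If $\supp f\subseteq [0,\,v_m]$ then $f$ is concentrated on the $v_i$'s, and its first $m$ moments force $f=f_U$. Hence $\max\supp f\geq v_m$ in every case.

The map which sends the weights and the non-zero nodes in~\eqref{eq:fU} to $U$ is a bijection onto $\operatorname{int}\cC_N$. Its Jacobian matrix is invertible: a left null vector is a polynomial of degree less than $N$ which vanishes at every node and whose derivative vanishes at every non-zero node, and such a polynomial is zero. Thus $\Phi_-$ is smooth. Differentiating $\Phi_-(U)=\sum_i\rho_iv_i^N$ with respect to the same parameters shows that the left-hand side of~\eqref{eq:grad} has these $N$ zeros, so it equals $\pi_U$.
\end{proof}

\subsection{Characteristic speeds}
The closed system~\eqref{eq:moments} reads $\partial_tU+A(U)\partial_xU=S$, where
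\begin{equation}
	(A(U)\xi)_k=\xi_{k+1}-kh(\rho)(M_{k-1}\xi_1-M_k\xi_0), \qquad \xi_N:=\nabla\Phi(U)\cdot\xi,
	\label{eq:A}
\end{equation}
for $\xi=(\xi_0,\,\dots,\,\xi_{N-1})$. Let $\chi(z;\,U):=\det(zI-A(U))$. For $0\leq k\leq N$ and any $f$ representing $U$, set
\begin{equation}
	r_k(z;\,U):=z^k+h(\rho)\int_0^1\left(\frac{z^k-v^k}{z-v}-kv^{k-1}\right)df(v).
	\label{eq:r}
\end{equation}
The integrand is a polynomial of degree less than $N$ in $v$, so the choice of $f$ is immaterial. Each $r_k$ is monic of degree $k$ in $z$, with $r_0=1$ and $r_1=z$. We write $r:=(r_0,\,\dots,\,r_{N-1})$.

\begin{proposition} \label{prop:chi}
For every closure,
\begin{equation}
	\chi(z;\,U)=r_N(z;\,U)-\nabla\Phi(U)\cdot r(z;\,U).
	\label{eq:chi}
\end{equation}
For $\Phi=\Phi_-$ this polynomial is
\begin{equation}
	\chi_-(z;\,U)=\pi_U(z)\left(1+h(\rho)\sum_{i=1}^m\frac{\rho_i}{z-v_i}\right)-h(\rho)\rho_1\pi_U'(v_1).
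	\label{eq:chi-}
\end{equation}
\end{proposition}
\begin{proof}
The integrands $d_k$ in~\eqref{eq:r} satisfy $d_{k+1}-zd_k=kv^{k-1}(z-v)$, whence
$$ r_{k+1}=zr_k+kh(\rho)(zM_{k-1}-M_k). $$
By~\eqref{eq:A}, the first $N-1$ components of $(zI-A)r$ vanish and the last one is the right-hand side of~\eqref{eq:chi}. Since $r_0=1$, we may replace the first column of $zI-A$ by $(zI-A)r$ without changing the determinant. Deleting the first column and the last row leaves a triangular matrix with $-1$ on the diagonal, so expanding along the first column gives~\eqref{eq:chi}.

From~\eqref{eq:grad},~\eqref{eq:r} and~\eqref{eq:chi} with $f=f_U$ we get
$$ \chi_-(z;\,U)=\pi_U(z)+h(\rho)\sum_{i=1}^m\rho_i\left(\frac{\pi_U(z)-\pi_U(v_i)}{z-v_i}-\pi_U'(v_i)\right). $$
This is~\eqref{eq:chi-}, because $\pi_U(v_i)=0$ for all $i$ and $\pi_U'(v_i)=0$ for $i\geq 2$.
\end{proof}

We denote by $\Lambda(U)$ the largest real eigenvalue of $A(U)$, with $\Lambda(U):=-\infty$ if there is none. Since $\chi$ is monic, for real $c$ we have
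\begin{equation}
	\chi(c;\,U)\leq 0\ \Rightarrow\ \Lambda(U)\geq c, \qquad \chi(c;\,U)<0\ \Rightarrow\ \Lambda(U)>c.
	\label{eq:sign}
\end{equation}

The \textit{defect} of a closure is $\sup_{\cK}(\Lambda-u)$. The closure satisfies the \textit{Aw-Rascle condition} if $\Lambda\leq u$ on $\cK$. We call it \textit{weakly anisotropic} if
\begin{equation}
	\Lambda(U)\leq\max\supp f \qquad \text{for every } U\in\cK \text{ and every } f \text{ representing } U.
	\label{eq:weak}
\end{equation}
In words, waves may overtake the average vehicle but not all vehicles. We require this for every $f$, rather than for one preferred reconstruction, because the model cannot distinguish between traffic streams with the same moments. By Proposition~\ref{prop:gauss},~\eqref{eq:weak} is equivalent to $\Lambda\leq v_m$ on $\cK$, and it follows from the Aw-Rascle condition. Neither definition requires hyperbolicity, which makes the obstructions below stronger.

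\section{Anisotropy at arbitrary order}
\label{sect:aniso}
Formula~\eqref{eq:chi} turns a bound on the wave speeds into a differential inequality for $\Phi$ along the vector field $r$. In this section we integrate that inequality down to the boundary of the moment cone, where~\eqref{eq:boundary} leaves no freedom to the closure.

\subsection{A lower bound on the fastest wave}
\begin{theorem}[Fastest wave] \label{theo:lower}
Let $\Phi$ be a closure of order $N\geq 2$ and let $U\in\cK$. There is a distribution $f'$, with moments $U'\in\cK$, such that
\begin{equation}
	\Lambda(U')\geq\max\supp f'=v_m(U).
	\label{eq:lower}
\end{equation}
The inequality is strict if $\Phi(U)>\Phi_-(U)$. Furthermore, $u(U')\leq u(U)$ and
\begin{equation}
	0\leq M_k-M_k'\leq\left(1+k\|h\|_\infty\right)\rho_m(U), \qquad k=0,\,\dots,\,N-1.
	\label{eq:close}
\end{equation}
\end{theorem}
\begin{proof}
Let $f_U$ be as in~\eqref{eq:fU} and set $c:=v_m$. We deform $f_U$ using the total density $s\leq\rho$ as a parameter. For $i<m$ define
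\begin{equation}
	v_i(s):=v_i+\int_s^\rho h(y)\,dy, \qquad \rho_i(s):=\rho_i\frac{c-v_i}{c-v_i(s)},
	\label{eq:curve}
\end{equation}
and let
$$ \rho_m(s):=s-\sum_{i<m}\rho_i(s), \qquad f_s:=\sum_{i<m}\rho_i(s)\delta_{v_i(s)}+\rho_m(s)\delta_c. $$
These formulas make sense on the interval $J$ of those $s\in [0,\,\rho]$ for which $v_i(s)<c$ for all $i<m$. On $J$ we have
\begin{equation}
	\frac{dv_i}{ds}=-h(s), \qquad \frac{d\rho_i}{ds}=-\frac{h(s)\rho_i(s)}{c-v_i(s)} \quad (i<m), \qquad \frac{d\rho_m}{ds}\geq 1.
	\label{eq:ode}
\end{equation}
Either $0\in J$, and then $\rho_m(0)\leq 0$, or $\rho_m(s)\to-\infty$ at the left end of $J$. In both cases $\rho_m(s)$ has exactly one zero $s_0\in J$, and $0<\rho-s_0\leq\rho_m(U)$.

For $s\in (s_0,\,\rho]$ the distribution $f_s$ has $m$ distinct atoms in $[0,\,1)$, the fastest being at $c$. Its index is at least that of $f_U$, because the nodes have not decreased. Hence its moment vector $U_s$ belongs to $\cK$. On the other hand, $f_{s_0}$ has index at most $m-1<N/2$, so $U_{s_0}\in\partial\cC_N$.

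From~\eqref{eq:ode} we compute, for $0\leq k\leq N$,
\begin{equation}
	\frac{d}{ds}M_k(f_s)=c^k+h(s)\sum_{i<m}\rho_i(s)\left(\frac{c^k-v_i(s)^k}{c-v_i(s)}-kv_i(s)^{k-1}\right)=r_k(c;\,U_s).
	\label{eq:tangent}
\end{equation}
The last equality holds because, for $z=c$, the integrand in~\eqref{eq:r} vanishes at $v=c$. By~\eqref{eq:chi},
$$ \frac{d}{ds}\bigl(M_N(f_s)-\Phi(U_s)\bigr)=\chi(c;\,U_s). $$
The quantity in brackets tends to zero as $s\to s_0^+$, by~\eqref{eq:boundary}. We conclude that
\begin{equation}
	\int_{s_0}^\rho\chi(c;\,U_s)\,ds=\Phi_-(U)-\Phi(U)\leq 0,
	\label{eq:identity}
\end{equation}
where the integral is improper at $s_0$ and the sign comes from Proposition~\ref{prop:gauss}. Thus $\chi(c;\,U_s)\leq 0$ for some $s\in (s_0,\,\rho]$, and $s$ can be chosen with $\chi(c;\,U_s)<0$ if $\Phi(U)>\Phi_-(U)$. In view of~\eqref{eq:sign}, the distribution $f':=f_s$ satisfies~\eqref{eq:lower}.

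By~\eqref{eq:curve}, the quantity $s(c-u(U_s))=\sum_{i<m}\rho_i(s)(c-v_i(s))$ is a non-negative constant, so $u(U_s)\leq u(U)$. Finally, each bracket in~\eqref{eq:tangent} lies in $[0,\,k]$. Therefore $0\leq r_k(c;\,U_s)\leq 1+k\|h\|_\infty$, and integrating over an interval of length at most $\rho_m(U)$ gives~\eqref{eq:close}.
\end{proof}

\begin{remark}
For local interactions, $f_s$ is obtained from $f_U$ by simply removing vehicles from the fastest class. In general, each slower class reacts to this removal by keeping constant its flux relative to the fastest class and its ARZ marker $v_i+\int_0^sh$, cf.~\cite{AR}. The curve does not depend on the closure, and the proof uses $\Phi$ only in a neighbourhood of it.
\end{remark}

\subsection{Classification of the anisotropic closures}
\begin{theorem}[Classification] \label{theo:class}
Let $h\geq 0$ be continuous and $N\geq 2$.
\begin{enumerate}[label=(\roman*)]
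\item If $N$ is even, $\Phi_-$ is the only weakly anisotropic closure. It has $\Lambda=v_m$ and is strictly hyperbolic wherever $h(\rho)>0$.
\item If $N$ is odd and $h\equiv 0$, $\Phi_-$ is the only weakly anisotropic closure. If $N$ is odd and $h\not\equiv 0$, no closure is weakly anisotropic.
\item A closure satisfies the Aw-Rascle condition if and only if $N=2$ and $\Phi=\rho u^2$. Every closure of order $N\geq 3$ has defect at least $1$, which is the maximum speed of the vehicles.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\Phi(U)>\Phi_-(U)$ for some $U$, the strict inequality in~\eqref{eq:lower} contradicts~\eqref{eq:weak}. So only $\Phi_-$ can be weakly anisotropic, and it remains to examine~\eqref{eq:chi-}. Where $h(\rho)=0$ we have $\chi_-=\pi_U$ and $\Lambda=v_m$. Suppose now that $h(\rho)>0$.

For even $N$ we have $\pi_U'(v_1)=0$, so $\chi_-$ vanishes at $v_1,\,\dots,\,v_m$. The bracket in~\eqref{eq:chi-} tends to $1$ as $z\to-\infty$, to $-\infty$ as $z\to v_i^-$ and to $+\infty$ as $z\to v_i^+$. It therefore has a zero in each of the $m$ intervals $(-\infty,\,v_1)$, $(v_1,\,v_2)$, \dots, $(v_{m-1},\,v_m)$. We have found $N$ distinct real eigenvalues, the largest being $v_m$. This proves (i).

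For odd $N$ we have $\chi_-(v_m;\,U)=-h(\rho)\rho_1\prod_{i\geq 2}v_i^2<0$. Then $\Lambda(U)>v_m$ by~\eqref{eq:sign}, which proves (ii).

For $N=2$ we have $v_m=u$, so the two notions of anisotropy coincide and (i) applies. For $N\geq 3$ we have $m\geq 2$. In~\eqref{eq:fU} we may then take $v_m$ close to $1$, the ratio $\rho_m/\rho$ small and the other nodes close to $0$. This makes $v_m(U)-u(U)$ as close to $1$ as we wish. Since Theorem~\ref{theo:lower} gives $\Lambda(U')-u(U')\geq v_m(U)-u(U)$, (iii) follows.
\end{proof}

\begin{remark}[The surviving models] \label{rem:ARZ}
Let $N=2m$ and insert $f_U$ in~\eqref{eq:kinetic}, with $\varphi$ a polynomial of degree less than $N$. The values $\varphi(v_i)$, $\varphi'(v_i)$ can be prescribed freely. Hence, for smooth solutions and up to source terms, the model in Theorem~\ref{theo:class}(i) is
\begin{equation}
	\begin{cases}
		\partial_t\rho_i+\partial_x(\rho_iv_i)=0 \\[1mm]
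		(\partial_t+v_i\partial_x)\left(v_i+\int_0^\rho h(s)\,ds\right)=0,
	\end{cases}
	\qquad i=1,\,\dots,\,m, \qquad \rho=\sum_{i=1}^m\rho_i.
	\label{eq:ARZ}
\end{equation}
For $m=1$ this is the pressureless model of~\cite{TZ} if $h\equiv 0$, and the ARZ model otherwise. For $m\geq 2$ it is a multi-class ARZ model, of a kind already in use, see e.g.~\cite{BYK}. What Theorem~\ref{theo:class} adds is that, at even orders, weak anisotropy allows nothing else.
\end{remark}

The uniqueness at even orders is stable: a closure whose waves only slightly outrun the vehicles is close to Gauss quadrature.

\begin{proposition} \label{prop:stable}
Let $N$ be even and $\delta>0$. If a closure satisfies $\Lambda\leq v_m+\delta$ on $\cK$ then
$$ 0\leq\Phi(U)-\Phi_-(U)\leq (1+\delta)^{N-2}\,\delta\int_0^\rho\bigl(\delta+sh(s)\bigr)\,ds, \qquad \forall\,U\in\cK. $$
\end{proposition}
\begin{proof}
Set $c(U):=v_m(U)+\delta$. The vector field $r(c(U);\,U)$ is continuous and bounded on $\cK$ and its first component is $1$. By Peano's theorem it has a maximal backward integral curve $U_s$, $s\in (s_0,\,\rho]$, with $U_\rho=U$ and density $s$. As $s\to s_0^+$ the curve tends to a point of $\partial\cC_N$, so $\Phi-\Phi_-\to 0$ by~\eqref{eq:boundary}. By assumption and~\eqref{eq:sign}, $\chi(c(U_s);\,U_s)\geq 0$. Then~\eqref{eq:chi} and~\eqref{eq:chi-} give
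$$ \frac{d}{ds}(\Phi-\Phi_-)(U_s)=(\chi_--\chi)(c(U_s);\,U_s)\leq\delta^2(1+\delta)^{N-2}\left(1+\frac{sh(s)}{\delta}\right), $$
where we used $\delta\leq c-v_i\leq 1+\delta$ and $c-v_m=\delta$. Integrating in $s$ completes the proof.
\end{proof}

\subsection{General non-local corrections}
One may wonder whether a different Enskog term could restore the Aw-Rascle condition. Let $A_0$ be the matrix~\eqref{eq:A} with $h\equiv 0$ and consider
\begin{equation}
	\partial_tU+\bigl(A_0(U)+B(U)\bigr)\partial_xU=S.
	\label{eq:general}
\end{equation}
Enskog terms are quadratic in $f$, so their natural size is $B=O(\rho)$. This holds, for instance, if the whole operator~\eqref{eq:Q}, noise included, is made non-local and expanded to first order.

\begin{theorem}[Arbitrary corrections] \label{theo:general}
Let $\Phi$ be a closure of order $N\geq 3$. Let $B:\cK\to\R^{N\times N}$ be continuous and tend to zero uniformly as $\rho\to 0^+$. For every $\delta<1$ there is a state at which $A_0+B$ has an eigenvalue with real part larger than $u+\delta$. In particular, if all the eigenvalues of~\eqref{eq:general} are real on $\cK$ then its defect is at least $1$.
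\end{theorem}
\begin{proof}
Assume that all eigenvalues have real part at most $u+\delta$ on $\cK$. As in the proof of Theorem~\ref{theo:class}(iii), choose $W\in\operatorname{int}\cC_N$ with unit density such that $c:=v_m(W)>u(W)+\delta$. Set $b:=\rho_m(W)\in (0,\,1)$ and $e:=(1,\,c,\,\dots,\,c^{N-1})$.

The gradient of $\Phi$ appears only in the last row of $A_0$. Expanding along that row, we get
$$ D(U):=\det\bigl(cI-A_0(U)-B(U)\bigr)=R_N(U)-\nabla\Phi(U)\cdot R(U), $$
where the scalar $R_N$ and the vector $R$ are polynomials in the entries of $B$, independent of $\Phi$. For $B=0$ they equal $c^N$ and $e$, by the computation in Proposition~\ref{prop:chi}. Hence $R_N\to c^N$ and $R\to e$ uniformly as $\rho\to 0^+$.

For small $\epsilon>0$, let $W_\epsilon(s)$, $s\in [0,\,T_\epsilon)$, be a maximal solution of
$$ W_\epsilon'=-R(\epsilon W_\epsilon), \qquad W_\epsilon(0)=W, $$
with $\epsilon W_\epsilon\in\cK$. Its density decreases at a rate at least $\frac{1}{2}$ and its derivative is bounded. Therefore $T_\epsilon\leq 2$ and the solution has a limit $W_\epsilon(T_\epsilon)\in\partial\cC_N$. Moreover, $W_\epsilon(s)=W-se+o(1)$ uniformly as $\epsilon\to 0^+$.

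A half-line issuing from an interior point of a convex set meets the boundary at most once. The half-line $W-se$ does so at $s=b$, where it is represented by $f_W-b\delta_c$. Thus $T_\epsilon\to b$, and the distribution $g_\epsilon$ representing $W_\epsilon(T_\epsilon)$ converges weakly to $f_W-b\delta_c$. Using~\eqref{eq:boundary} and $\Phi(\epsilon W)\geq\epsilon M_N(f_W)$, we find
\begin{align*}
	\int_0^{T_\epsilon}D(\epsilon W_\epsilon)\,ds
		&= \int_0^{T_\epsilon}R_N(\epsilon W_\epsilon)\,ds+M_N(g_\epsilon)-\frac{\Phi(\epsilon W)}{\epsilon} \\
	&\leq bc^N+M_N(f_W-b\delta_c)-M_N(f_W)+o(1)=o(1).
\end{align*}

For $0\leq s\leq b$, the state $W-se$ has density at least $1-b>0$ and mean speed at most $u(W)$. So $u(W_\epsilon(s))\leq u(W)+o(1)$ uniformly. Writing $D$ as a product over the eigenvalues and pairing the complex conjugate ones, our assumption gives $D(\epsilon W_\epsilon)\geq (c-u(W)-\delta)^N+o(1)$. The integral above is then bounded below by a positive constant, a contradiction.
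\end{proof}

\section{Speed variance versus anisotropy at second order}
\label{sect:second}
By Theorem~\ref{theo:class}(iii), only second order closures can have a small defect. In this section we determine how much variance a given defect allows.

For $N=2$ the state space is $0<\rho<1$, $0<u<1$. We write $\Phi=\rho u^2+\cP(\rho,\,u)$, where the traffic pressure $\cP$ is the density times the speed variance. Realisability means $0\leq\cP\leq\rho u(1-u)$. In the variables $(\rho,\,u)$ the matrix of the system is
$$ \begin{pmatrix} u & \rho \\ \rho^{-1}\partial_\rho\cP & u+\rho^{-1}\partial_u\cP-\rho h(\rho) \end{pmatrix}, $$
so that
\begin{equation}
	\chi(u+y)=y^2+\left(\rho h(\rho)-\frac{\partial_u\cP}{\rho}\right)y-\partial_\rho\cP.
	\label{eq:chi2}
\end{equation}
Taking $y=0$ we recover the observation of~\cite{HJ} that the Aw-Rascle condition requires $\partial_\rho\cP\leq 0$. Since $0\leq\cP\leq\rho$, this already gives the case $N=2$ of Theorem~\ref{theo:class}(iii). To make it quantitative, for $\delta>0$ we define
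\begin{equation}
	\cP_\delta(\rho,\,u):=\delta\int_{\rho e^{-u/\delta}}^\rho\bigl(\delta+sh(s)\bigr)\,ds.
	\label{eq:Pdelta}
\end{equation}
For local interactions this is $\cP_\delta=\rho\delta^2(1-e^{-u/\delta})$.

\begin{theorem}[Sharp variance bound] \label{theo:second}
Let $\delta>0$. Every second order closure with defect at most $\delta$ satisfies
\begin{equation}
	\cP\leq\min\{\cP_\delta,\,\rho u(1-u)\} \qquad \text{on } \cK.
	\label{eq:sharp}
\end{equation}
Conversely, let $h$ be non-decreasing and $\eta>0$. There is a strictly hyperbolic second order closure with defect at most $\delta$ whose pressure is everywhere at least $(1+\eta)^{-1}$ times the right-hand side of~\eqref{eq:sharp}.
\end{theorem}
\begin{proof}
Let $\cL:=\partial_\rho+\frac{\delta}{\rho}\partial_u$ and $g(\rho):=\delta(\delta+\rho h(\rho))$. By~\eqref{eq:chi2} we have $\chi(u+\delta)=g-\cL\cP$, so a defect at most $\delta$ implies $\cL\cP\leq g$. We integrate this inequality along the curve $s\mapsto (s,\,u+\delta\log(s/\rho))$ for $s\in (\rho e^{-u/\delta},\,\rho]$. At the lower end the mean speed tends to zero, hence so does $\cP$. This yields $\cP\leq\cP_\delta$ and proves~\eqref{eq:sharp}.

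For the converse it is enough to construct a closure of the required size with
\begin{equation}
	\partial_\rho\cP>0, \qquad \cL\cP\leq g.
	\label{eq:suff}
\end{equation}
Indeed, the first condition implies that~\eqref{eq:chi2} has one negative and one positive root $y$, and the second that the positive root does not exceed $\delta$.

The function $\cP_\delta$ satisfies~\eqref{eq:suff}. In fact $\cL\cP_\delta=g$, while $\partial_\rho\cP_\delta=g(\rho)-e^{-u/\delta}g(\rho e^{-u/\delta})>0$ because $g$ is positive and non-decreasing.

The function $\bar{\cP}:=\rho u(1-u)$ has $\partial_\rho\bar{\cP}>0$. We claim that $\cL\bar{\cP}\leq g$ wherever $\bar{\cP}\leq\cP_\delta$. For $y=u/\delta$ we have $1-e^{-y}\leq y$ and $1-e^{-2y}\leq 2y/(1+y)$, the latter being equivalent to $\tanh y\leq y$. As $h$ is non-decreasing,
$$ \cP_\delta\leq\rho\delta^2(1-e^{-y})+\frac{\delta\rho^2h(\rho)}{2}(1-e^{-2y})
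	\leq\rho u\left(\delta+\frac{\delta\rho h(\rho)}{u+\delta}\right). $$
So $\bar{\cP}\leq\cP_\delta$ implies $(1-u)(u+\delta)\leq\delta u+g$. Since $\cL\bar{\cP}=(1-u)(u+\delta)-\delta u$, the claim follows.

It remains to smooth the minimum of the two functions. Choose a concave non-decreasing $G\in C^1([0,\,+\infty))$ with $G(q)=q$ for $q\leq 1$ and $G\leq 1+\eta$, and set
$$ \cP:=\frac{\bar{\cP}\,G(q)}{1+\eta}, \qquad q:=\frac{\cP_\delta}{\bar{\cP}}. $$
Then $(1+\eta)^{-1}\min\{\cP_\delta,\,\bar{\cP}\}\leq\cP\leq\bar{\cP}$ and
$$ (1+\eta)\nabla\cP=G'(q)\nabla\cP_\delta+\bigl(G(q)-qG'(q)\bigr)\nabla\bar{\cP}. $$
For $q\leq 1$ the two coefficients are $1$ and $0$. For $q\geq 1$ they are non-negative by monotonicity and concavity, their sum $G(q)-(q-1)G'(q)$ lies in $[1,\,1+\eta]$, and both $\cP_\delta$ and $\bar{\cP}$ satisfy~\eqref{eq:suff}. In either case $\cP$ satisfies~\eqref{eq:suff}.
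\end{proof}

\begin{corollary} \label{cor:least}
Let $h$ be non-decreasing. Fix a state $(\rho,\,u)$ and a variance $0<\theta<u(1-u)$. The infimum of the defects of the second order closures with $\cP(\rho,\,u)=\rho\theta$ is the unique $\delta>0$ such that $\cP_\delta(\rho,\,u)=\rho\theta$.
\end{corollary}
\begin{proof}
With $s=\rho e^{-y/\delta}$,~\eqref{eq:Pdelta} becomes $\cP_\delta=\int_0^us(\delta+sh(s))\,dy$. This is continuous and strictly increasing in $\delta$, from $0$ to $+\infty$. So $\delta$ is well defined, and it is a lower bound by~\eqref{eq:sharp}. For $\delta'>\delta$ and small $\eta$, the closure constructed above with $\delta'$ in place of $\delta$ has $\cP(\rho,\,u)>\rho\theta$. Multiplying $\cP$ by a suitable constant in $(0,\,1)$ gives equality and preserves~\eqref{eq:suff}.
\end{proof}

\section{Application to the controlled equilibria}
\label{sect:beta}
We now return to the operator~\eqref{eq:Q} with the binary variance control, and consider densities $\rho\in (0,\,1)$ with $a(\rho)>0$. As shown in~\cite{TZ}, the equilibrium $f_\rho^\infty$ is $\rho$ times the beta density with parameters
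$$ \alpha=\frac{2(1+p^\ast)}{\lambda a^2}V, \qquad \beta=\frac{2(1+p^\ast)}{\lambda a^2}(1-V), $$
and its mean speed and variance are
\begin{equation}
	V(\rho)=\frac{P}{P+(1-P)^2}, \qquad \theta(\rho)=\frac{\lambda a^2}{2+\lambda a^2+2p^\ast}V(1-V).
	\label{eq:equil}
\end{equation}

\subsection{The cost of resolving the variance}
Let $h$ be constant. By Corollary~\ref{cor:least}, the infimum $\delta$ of the defects of the second order closures which reproduce~\eqref{eq:equil} at one given density solves
$$ \theta=\delta^2\left(1-e^{-V/\delta}\right)+\frac{\rho h\delta}{2}\left(1-e^{-2V/\delta}\right). $$
For the local interactions of~\cite{TZ} we get $\delta>\sqrt{\theta}$: at some state, a wave exceeds the mean speed by more than the equilibrium standard deviation. In the same local case, a tolerance $\delta$ on the defect requires the penetration rate to satisfy
$$ p\geq\kappa\left[\frac{\lambda a^2}{2}\left(\frac{V(1-V)}{\delta^2(1-e^{-V/\delta})}-1\right)-1\right], $$
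and the strict inequality is sufficient for matching that one equilibrium. As $p^\ast\to+\infty$ we find $\delta\sim\sqrt{\theta}$ for $h\equiv 0$, which is of order $(p^\ast)^{-1/2}$. For $h=Hp^\ast$ we find $\delta\sim 2\theta/(\rho Hp^\ast)$, which is of order $(p^\ast)^{-2}$. At second order, therefore, looking ahead reduces the defect considerably, although it never removes it.

At higher orders the lower bound on the wave speed does not depend on $h$ at all. Let $x_n$ be the largest zero of the $n$th orthogonal (Jacobi) polynomial of $f_\rho^\infty$.

\begin{corollary} \label{cor:jacobi}
Let $N\geq 4$, $n:=\lfloor N/2\rfloor$ and let $U$ be the moment vector of $f_\rho^\infty$. Every closure of order $N$ has a state $U'$, satisfying~\eqref{eq:close}, at which
$$ \Lambda(U')-u(U')\geq x_n-V. $$
For fixed $p^\ast$ and $N\to\infty$ we have $x_n\to 1$, while the weight $\rho_m(U)$ in~\eqref{eq:close} tends to zero. For fixed $N$ and $p^\ast\to+\infty$, the ratio $(x_n-V)/\sqrt{\theta}$ tends to the largest zero of the Hermite polynomial $He_n$.
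\end{corollary}
\begin{proof}
The Gauss quadrature of order $2n$ for $f_\rho^\infty$ has largest node $x_n$. Since $f_U$ has the same first $2n$ moments, Proposition~\ref{prop:gauss} gives $v_m(U)\geq x_n$, and Theorem~\ref{theo:lower} applies.

As $N\to\infty$, the quadratures $f_U$ converge weakly to $f_\rho^\infty$ because their moments do. The limit has no atoms and its support contains $1$. Hence their largest weight tends to $0$ and their largest node, which is $x_n$ for even $N$, tends to $1$.

Finally, testing $Q(f_\rho^\infty)=0$ with $(v-V)^k$ shows that the central moments $\mu_k$ of the beta law satisfy
$$ (\alpha+\beta+k-1)\mu_k=(k-1)\bigl(V(1-V)\mu_{k-2}+(1-2V)\mu_{k-1}\bigr). $$
As $p^\ast\to+\infty$ we have $\alpha+\beta\to+\infty$, so by induction $\mu_k/\theta^{k/2}$ tends to the $k$th standard Gaussian moment. The monic orthogonal polynomials of the standardised law, and their zeros, converge accordingly.
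\end{proof}

Thus, as the order grows, a wave with nearly the maximum speed, or more, occurs at states whose moments of each fixed order approach those of the equilibrium. This is a counterpart, for all realisable closures, of the bound of~\cite{BR} for entropy-based ones. Unlike that bound, it holds at a modified state rather than at the equilibrium itself. The next subsection shows that this cannot be avoided.

On the positive side, the sources in~\eqref{eq:moments} need no closure. For $N\geq 3$ the space homogeneous solutions therefore have exactly the kinetic variance, including its reduction by the control. If $h>0$, Theorem~\ref{theo:class} identifies the smallest weakly anisotropic model with this property. It is the strictly hyperbolic system~\eqref{eq:ARZ} with two classes and with the sources induced by~\eqref{eq:Q}, and it is the only one of order at most four.

\subsection{Closures which are anisotropic near equilibrium}
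The violation found in~\cite{TZ} occurs at the equilibria themselves. This is due to the way in which the pressure is extended there to non-equilibrium states, as the following construction shows.

\begin{proposition} \label{prop:local}
Let $J\subset (0,\,1)$ be a compact interval, in a neighbourhood of which $a>0$ and $h$ are smooth. For every $N\geq 2$ there is a closure which gives the exact $N$th moment of $f_\rho^\infty$ for all $\rho\in J$ and which, in a neighbourhood of these equilibria, has $N$ distinct real characteristic speeds, all smaller than $u$.
\end{proposition}
\begin{proof}
We work on a slightly larger compact interval. Since $dV/dP=(1-P^2)/(1-P+P^2)^2>0$, we have $V'(\rho)<0$. Set $E_k(\rho):=M_k(f_\rho^\infty)$ and $E:=(E_0,\,\dots,\,E_{N-1})$. The polynomials $r_k=r_k(\cdot\,;\,E(\rho))$, $0\leq k\leq N$, are a basis of the polynomials of degree at most $N$. Define a linear functional on this space by $\ell_\rho(r_k):=E_k'(\rho)$. In particular, $\ell_\rho(1)=1$ and $\ell_\rho(z)=V+\rho V'<V$.

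For large $L>0$ let
$$ q_L(z):=\prod_{j=1}^{N-1}\left(1+\frac{z}{jL}\right), \qquad z_L(\rho):=\frac{\ell_\rho(zq_L)}{\ell_\rho(q_L)}. $$
As $L\to+\infty$ we have $z_L\to V+\rho V'$ uniformly, so we can fix $L$ with $-L<z_L<V$. The monic multiple $\chi_\rho$ of $(z-z_L)q_L$ then has $N$ distinct real zeros below $V$, and $\ell_\rho(\chi_\rho)=0$. Writing $\chi_\rho=r_N-\sum_{k<N}c_k(\rho)r_k$, with smooth coefficients $c_k$, the last identity reads $E_N'=\sum_{k<N}c_kE_k'$. Since $E_0'=1$, it follows that the function
$$ \Psi(U):=E_N(M_0)+\sum_{k=1}^{N-1}c_k(M_0)\bigl(M_k-E_k(M_0)\bigr) $$
has value $E_N(\rho)$ and gradient $(c_0,\,\dots,\,c_{N-1})$ at $U=E(\rho)$. By~\eqref{eq:chi}, its characteristic polynomial there is $\chi_\rho$.

By~\ref{M1}, the vector $(E,\,E_N)$ lies in $\operatorname{int}\cC_{N+1}$. So $\Psi$ is realisable on an open neighbourhood of $E(J)$ in $\cK$. Take a smooth cut-off $0\leq\zeta\leq 1$, compactly supported in this neighbourhood and equal to $1$ near $E(J)$. By convexity of $\cC_{N+1}$, the function $\zeta\Psi+(1-\zeta)\Phi_-$ is a closure. Its eigenvalues are real, simple and smaller than $u$ on $E(J)$, hence also nearby.
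\end{proof}

These closures have fast backward waves and are not proposed as practical models. They show that a closure can pass every anisotropy test near the equilibria, whereas Theorem~\ref{theo:class} guarantees that it fails elsewhere.

\section{Summary and conclusions}
\label{sect:conclusions}
We have determined how far the hydrodynamic closure of~\cite{TZ} can be improved within the class of $C^1$ realisable closures of the power moments, for local interactions or with a follow-the-leader Enskog correction. If the Aw-Rascle condition is imposed on the whole state space, it cannot be improved: the monokinetic closure is the only one. Adding moments makes the worst-case violation at least as large as the maximum speed, and for hyperbolic models this remains true under any continuous correction which vanishes at vacuum.

A model in this class which displays the variance reduction by driver-assist vehicles must therefore relax the condition. It may tolerate a defect, at the exact rate of Theorem~\ref{theo:second}. It may be anisotropic only near equilibrium, as in Proposition~\ref{prop:local}. Or it may compare its waves with the fastest vehicle of every compatible distribution, in which case quadrature is the only choice. Non-realisable closures, models whose additional unknowns are not power moments of the speed, and models which retain the non-local interactions without expanding them are not covered by our results.

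\end{document}
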